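# Optimal Transport Indices Determine the Blackwell Order for Conditionally Atomless Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal transport (OT) sensitivity indices of Borgonovo, Figalli, Plischke and Savaré depend on a cost function, and none of them increases when an input is garbled. We ask whether the converse holds, and which other sensitivity measures this family can reproduce. We prove that every jointly convex, lower semicontinuous divergence is an almost sure limit of classical OT costs along any prescribed random pair of atomless laws. The approximating costs depend on the distribution of the pair. We deduce that, if the response has no atoms given an input, then that input ranks at least as high as a second one for every cost exactly when the second is a garbling of the first. Under the same assumption, we characterize the two strictly weaker orders generated by all Wasserstein costs and by all metric costs. If the response has no atoms given either input, equality of the quadratic indices of all its three-valued transformations forces the inputs to be equally informative. The converse can fail when the conditional laws have three atoms, and we bound the resulting loss in finite decision problems.

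**Keywords.** Sensitivity Analysis, Optimal Transport, Comparison of Experiments, Value of Information

## 1. Introduction

Analysts rank the inputs of a simulator to decide where further information should be collected. Such a ranking depends on the sensitivity measure used. It is therefore useful to know when the ranking reflects the model alone, and when a different measure could overturn it.

Borgonovo et al. (2024) measure the importance of an input by the expected cost of transporting the marginal law of the response to its conditional law. Their definition admits any continuous cost that vanishes exactly on the diagonal. They prove that all the resulting indices are monotone in information. They also observe that a density-based index becomes an OT index under the discrete metric. These two facts suggest two questions. If every cost ranks $X$ at least as high as $X'$, must $X$ contain all the information about the response that $X'$ contains? And which other sensitivity measures come from optimal transport?

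There is reason to expect restrictive answers. A transport cost is determined by its values on pairs of Dirac masses, and it obeys exchange inequalities that general convex functionals violate. We show that, once limits are allowed, these restrictions disappear on atomless laws. Along any prescribed random pair of such laws, classical OT costs approximate every jointly convex, lower semicontinuous divergence. Relative entropy and the squared Hellinger distance are examples.

We then compare two inputs, assuming that the response has no atoms given the first. Dominance for all costs turns out to be Blackwell dominance. Dominance for all Wasserstein costs is equivalent to a signed form of garbling, subject to a mass constraint. Dominance for all metric costs is the same condition without the constraint. Asymmetric costs are essential: we exhibit an input that every symmetric cost ranks first, although it is worthless in a decision problem where its competitor has value.

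Finally, we consider the quadratic index and the role of atoms. For conditionally atomless responses, the quadratic indices of three-valued quantities of interest identify an input up to Blackwell equivalence. With atoms, the converse to monotonicity can fail, but an approximate version survives.

## 2. Background

Section 2.1 fixes the notation for OT indices. Section 2.2 recalls the comparison of experiments and reviews the closest work.

### 2.1. Optimal Transport and Sensitivity Indices

The response $Y$ takes values in a Polish space $\mathsf Y$ and has law $\nu$. The set $\mathscr P(\mathsf Y)$ of probability laws carries the weak topology. We write $\mu(g)=\int g\,d\mu$, and $C_b$ denotes the bounded continuous functions.

A cost $k:\mathsf Y^2\to[0,\infty)$ is *admissible* if it is continuous and $k(z,y)=0$ exactly when $z=y$. Symmetry is not required. A *Wasserstein cost* has the form $\mathsf d^p$, with $\mathsf d$ a continuous metric and $p\ge1$. It is a *metric cost* if $p=1$. With $\Pi(\alpha,\beta)$ the set of couplings, let

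$$K_k(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\int k\,d\pi .$$

An *input* is a random variable $X$ with values in a standard Borel space $\mathsf X$, and $\nu_X$ is the conditional law of $Y$ given $X$. The OT index is

$$\xi^k(Y,X)=\mathbb E\,K_k(\nu,\nu_X).\tag{1}$$

For a nonconstant, square-integrable vector $Y$ and the squared Euclidean cost, division by twice the total variance gives the quadratic index $\iota(Y,X)$. This normalization does not affect rankings. Related measures of association are studied by Nies et al. (2021), Wiesel (2022), and Catalano and Lavenant (2025).

We say that *$Y$ is atomless given $X$* if $\nu_X$ almost surely has no atoms. This holds if $(X,Y)$ has a Lebesgue density, or if $X$ is discrete and $\nu$ is atomless. It always implies that $\nu$ is atomless.

### 2.2. Value of Information and Comparison of Experiments

Consider a decision problem whose actions have bounded payoffs $g_1(Y),\dots,g_J(Y)$. The value of learning $X$ is

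$$V(X)=\mathbb E\max_j\nu_X(g_j)-\max_j\nu(g_j).\tag{2}$$

Let $P_X$ be the joint law of $(X,Y)$ and $Q_X$ the product of its marginals. A kernel $A$ from $\mathsf X$ to $\mathsf X'$ acts on a measure $R$ on $\mathsf X\times\mathsf Y$ by

$$(AR)(dx',dy)=\int_{\mathsf X}A(x,dx')\,R(dx,dy).$$

The input $X'$ is a *garbling* of $X$ if $P_{X'}=AP_X$ for some Markov kernel $A$. Equivalently, $V(X)\ge V(X')$ in every decision problem (Blackwell 1953, Strassen 1965). This relation is the Blackwell order.

Borgonovo et al. (2021) interpret several sensitivity measures as values of information, and Borgonovo et al. (2025) derive information monotonicity from convexity. Ansari and Fuchs (2025) introduce an order of dependence strength for scalar responses. We go in the reverse direction, recovering decision problems and the Blackwell order from OT indices.

Savaré and Sodini (2022) characterize $K_k$ as the convex lower semicontinuous envelope of its values on Dirac masses. The closest antecedent of our density theorem concerns metrics. Godefroy and Kalton (2003) embed every separable Banach space linearly and isometrically into its Lipschitz-free space, whose norm is a transport cost. Our theorem also treats nonhomogeneous divergences, on the original response space.

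Our proof uses two known ideas. One is that heavy smoothing reduces quadratic transport to a comparison of means (see Chen and Niles-Weed 2022). The other is the approximate purification of random strategies under conditional atomlessness (Aumann et al. 1983).

## 3. Sensitivity Measures as Limits of Transport Costs

Every $K_k$ is jointly convex and vanishes on pairs of equal laws. Both properties pass to limits, which motivates the following definition.

**Definition 1.** A *convex divergence* is a jointly convex, lower semicontinuous function $D:\mathscr P(\mathsf Y)^2\to[0,\infty]$ such that $D(\mu,\mu)=0$ for all $\mu$. It is an *integral probability metric* if $D(\alpha,\beta)=\sup_{g\in\mathcal G}|\beta(g)-\alpha(g)|$ for some $\mathcal G\subset C_b(\mathsf Y)$.

**Theorem 2.** *Let $D$ be a convex divergence, and let $(\alpha,\beta)$ be a random pair of almost surely atomless laws on $\mathsf Y$. There are nonrandom, bounded, admissible costs $k_n$ such that*

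$$K_{k_n}(\alpha,\beta)\longrightarrow D(\alpha,\beta)$$

*almost surely, and also in $L^1$ if $\mathbb E D(\alpha,\beta)<\infty$. Moreover:*

1. *If $D$ is symmetric, the $k_n$ can be chosen to be Wasserstein costs $\mathsf d_n^{\,p_n}$.*
2. *If $D$ is an integral probability metric, the $k_n$ can be chosen to be metric costs.*

Proofs are collected in Appendix A.

The construction starts from a representation $D(\alpha,\beta)=\sup_j[\alpha(f_j)+\beta(g_j)]$ and uses the costs

$$k(z,y)=\max_{j\le J}\big[f_j(z)+g_j(y)+n_j(y)-n_j(z)\big]_+ .\tag{3}$$

Without the functions $n_j$, the maximum is taken before integration, which can give too large a value. We choose the $n_j$ to oscillate rapidly and with large amplitude. Their contributions then nearly cancel on average under every coupling. A suitable coupling can nevertheless use them to make all $J$ brackets nearly constant, so that the maximum and the integral nearly commute.

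**Remark 3.** The exponents $p_n$ cannot always stay bounded. For $\bar\mu=(\nu+\mu)/2$, convexity and the triangle inequality for the Wasserstein distance $W_p$ give

$$W_p(\nu,\mu)\le W_p(\nu,\bar\mu)+2^{-1/p}W_p(\nu,\mu).$$

With bounded exponents, a limit that vanishes at $(\nu,\bar\mu)$ must therefore vanish at $(\nu,\mu)$. Let $\mathrm{TV}\in[0,1]$ denote total variation distance. The symmetric convex divergence $(\mathrm{TV}-\frac12)_+$ violates this requirement when $\nu$ and $\mu$ are mutually singular.

For sensitivity analysis, convexity in the second argument suffices.

**Corollary 4.** *Let $F:\mathscr P(\mathsf Y)\to[0,\infty]$ be convex and lower semicontinuous, with $F(\nu)=0$. Suppose that $Y$ is atomless given each of $X_1,\dots,X_m$, and that every $\mathbb E F(\nu_{X_i})$ is finite. Then one sequence of bounded admissible costs satisfies*

$$\xi^{k_n}(Y,X_i)\longrightarrow\mathbb E F(\nu_{X_i}),\qquad i=1,\dots,m.$$

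The corollary covers finite mutual information and the variance-based measures of bounded responses. It also covers (2) with bounded continuous payoffs: take $F(\mu)=\max_j\mu(g_j-g_1)$, where action 1 is optimal under $\nu$.

## 4. Rankings That Do Not Depend on the Cost

Section 4.1 characterizes dominance for three classes of costs. Section 4.2 treats the quadratic index, and Section 4.3 treats responses with atoms.

### 4.1. A Converse to Information Monotonicity

Call $(A,B)$ a *signed garbling* from $X$ to $X'$ if $A$ and $B$ are nonnegative kernels from $\mathsf X$ to $\mathsf X'$, with $A(x,\mathsf X')+B(x,\mathsf X')\le1$, such that

$$P_{X'}-Q_{X'}=(A-B)(P_X-Q_X).\tag{4}$$

The kernel $A$ passes on the change of belief caused by $X$, while $B$ reverses its sign.

**Theorem 5.** *Suppose that $Y$ is atomless given $X$, and let $X'$ be any input. The inequality*

$$\xi^k(Y,X)\ge\xi^k(Y,X')\tag{5}$$

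*holds*

1. *for all admissible costs if and only if $X'$ is a garbling of $X$;*
2. *for all Wasserstein costs, or equivalently for all symmetric admissible costs, if and only if there is a signed garbling satisfying*
$$AQ_X+BP_X\le Q_{X'};\tag{6}$$
3. *for all metric costs if and only if there is a signed garbling.*

*In each case it suffices to test bounded costs.*

**Remark 6.** Part 1 also holds for the entropic indices of Borgonovo et al. (2024), at any fixed regularization $\varepsilon>0$. Garbling cannot increase them, by the convexity proved there. Conversely, writing $K_{k,\varepsilon}$ for the entropic cost, we have $t^{-1}K_{tk,\varepsilon}=K_{k,\varepsilon/t}$. For bounded continuous $k$, this is at most $\|k\|_\infty$ and tends to $K_k$ as $t\to\infty$ (Nutz 2022). Entropic dominance for all costs thus implies (5) for all bounded admissible costs.

We can also describe all the importance vectors that a choice of cost can approach. Given $w\in[0,1]^m$ with $\sum_iw_i\le1$, let $I$ be an independent index equal to $i$ with probability $w_i$, and to $0$ otherwise. Define the *lottery* $X_w=(I,X_I)$, where $X_0$ is constant.

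**Corollary 7.** *Suppose that $Y$ is atomless given each of $X_1,\dots,X_m$. A vector $v\in\mathbb R^m$ is a limit of vectors $(\xi^k(Y,X_i))_{i\le m}$, with $k$ bounded and admissible, if and only if $w\cdot v\ge w'\cdot v$ whenever $X_{w'}$ is a garbling of $X_w$.*

**Example 8.** Borgonovo et al. (2024, Example 18) consider

$$Y=(4X_1-2X_2+X_3,\;2X_1+5X_2-X_3),$$

with jointly normal inputs having unit variances and correlations $1/2$. They report quadratic indices $0.492$, $0.507$ and $0.117$.

The vectors $b_i=\operatorname{Cov}(Y,X_i)$ are $(3.5,4)$, $(0.5,5.5)$ and $(2,2.5)$, and no two are parallel. Choose nonzero $c_i\perp b_i$ and put $\phi_i(y)=\prod_{l\ne i}c_l\cdot(y-\mathbb EY)$. Gaussian conditioning gives

$$\nu_{X_j}(\phi_i)-\nu(\phi_i)=\big((X_j-\mathbb EX_j)^2-1\big)\prod_{l\ne i}c_l\cdot b_j,$$

which vanishes identically exactly when $j\ne i$. Apply part 2 of Theorem 2 to $\sum_it_i|\beta(\phi_i)-\alpha(\phi_i)|$, with $t_i\ge0$, after approximating each $\phi_i$ in $L^1(\nu)$ by a truncation. Every vector in $[0,\infty)^3$ is then a limit of index vectors. In particular, metric costs produce all six rankings.

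**Example 9.** Let $Y$ be uniform on $\mathsf Y=[-2,-1]\cup[1,2]$, and put $\nu^t(dy)=(1+t\operatorname{sign}y)\,\nu(dy)$. Consider two binary inputs with

$$\nu_X=\begin{cases}\nu^{1}&\text{with probability }1/4,\\ \nu^{-1/3}&\text{with probability }3/4,\end{cases}\qquad
\nu_{X'}=\begin{cases}\nu^{-1/2}&\text{with probability }1/3,\\ \nu^{1/4}&\text{with probability }2/3.\end{cases}$$

If $k$ is symmetric and $0\le s\mu\le\nu$, leaving the mass $\nu-s\mu$ in place gives

$$K_k\big(\nu,\nu-s(\mu-\nu)\big)\le sK_k(\mu,\nu)=sK_k(\nu,\mu).$$

Apply this with $(\mu,s)=(\nu^1,\frac12)$ and $(\mu,s)=(\nu^{-1/3},\frac34)$. We obtain

$$\xi^k(Y,X')\le\tfrac23\,\xi^k(Y,X)\qquad\text{for every symmetric admissible }k.$$

Now offer a bet that pays $-\operatorname{sign}Y-\frac13$ and may be declined. Then $V(X)=0$, whereas $V(X')=1/18$. So $X'$ is not a garbling of $X$. By Corollary 4, there are asymmetric costs along which the index of $X$ tends to $0$ and that of $X'$ tends to $1/18$.

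### 4.2. Identification by the Quadratic Index

The estimate in Example 9 also applies to the quadratic index of any square-integrable transformation of $Y$. Inequalities between quadratic indices therefore do not imply garbling. Equalities do.

**Theorem 10.** *Suppose that $Y$ is atomless given $X$ and given $X'$. The following are equivalent:*

1. *$\iota(T(Y),X)=\iota(T(Y),X')$ for every Borel map $T:\mathsf Y\to\{0,1,2\}$ that is not $\nu$-almost surely constant.*
2. *Each of $X$ and $X'$ is a garbling of the other.*

Neither two-valued maps nor metric costs suffice. In Example 9, let $X''$ induce $\nu^{-1}$ and $\nu^{1/3}$ with probabilities $1/4$ and $3/4$. Then $\nu_{X''}-\nu$ has the same law as $\nu-\nu_X$, so both of these families assign equal indices to $X$ and $X''$. Yet the bet gives $V(X'')=1/6$. Conditions (4) and (6) pass from $Y$ to $T(Y)$, so Theorem 10 also shows that the orders in parts 2 and 3 of Theorem 5 are different.

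### 4.3. Responses with Atoms

Atomlessness of the marginal law is not enough for the converse.

**Proposition 11.** *For $Y$ uniform on $[0,3]$, there are inputs $X,X'$ whose conditional laws are supported on at most three points, such that (5) holds for every admissible cost and $X'$ is not a garbling of $X$.*

Appendix B gives the construction. The size of the failure is controlled by

$$\eta=\mathbb E\sum_y\nu_X(\{y\})^2,$$

the probability that two conditionally independent responses, drawn at the same value of $X$, coincide.

**Proposition 12.** *Let $Y,X,X'$ be arbitrary, and suppose that (5) holds for every admissible cost. In every decision problem with $J$ actions and Borel payoffs in $[0,1]$,*

$$V(X')\le V(X)+3J^{3/2}\sqrt\eta .$$

## 5. Conclusions

For conditionally atomless responses, an OT ranking holds for all costs exactly when it is a Blackwell ranking. The reason is that classical transport costs approximate every convex divergence on the laws involved. Restricting to Wasserstein costs or to metrics creates additional comparisons, which Theorem 5 describes completely.

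The costs we construct depend on the model and oscillate at small scales. They delimit what the definition of an OT index permits, and we do not propose them for computation. We have not characterized dominance for a single exponent $p>1$, and we do not claim that the bound in Proposition 12 is sharp.

## A. Proofs

We use the following standard facts (Villani 2009, Chapters 4 and 5).

- For bounded continuous $k$, Kantorovich duality holds, $K_k$ is weakly continuous, and optimal plans can be selected measurably.
- For a bounded continuous metric, the transport cost between finite measures of equal mass depends only on their difference.
- For admissible $k$, one has $K_{k\wedge R}\uparrow K_k$ as $R\to\infty$.

Fix a metric $\mathsf d_0\le1$ that generates the topology of $\mathsf Y$. We begin with two lemmas.

Let $f_j,g_j\in C_b(\mathsf Y)$ satisfy $f_j+g_j\le0$ for $j=1,\dots,J$. Put $r_j(z,y)=f_j(z)+g_j(y)$ and $M=\max_j\|r_j\|_\infty$. In the *one-sided case*, define

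$$D_J(\alpha,\beta)=\max_j[\alpha(f_j)+\beta(g_j)]_+,\qquad c(z,y,v)=\max_j[r_j(z,y)+v_j]_+,\quad v\in\mathbb R^J.$$

In the *two-sided case*, replace these by $\max\{D_J(\alpha,\beta),D_J(\beta,\alpha)\}$ and $\max\{c(z,y,v),c(y,z,-v)\}$, keeping the same notation. In both cases $c(y,y,0)=0$, the function $c$ is 1-Lipschitz in $v$, and changing $(z,y)$ changes $c$ by at most $2M$.

Let $\bar K$ be the transport cost on $\mathsf Y\times\mathbb R^J$ associated with $((z,u),(y,u'))\mapsto c(z,y,u'-u)$. Fix a smooth probability density $\varphi$ supported in $[-1,1]^J$, and let $\gamma_L$ have density $L^{-J}\varphi(u/L)$.

**Lemma 13.** *There is a constant $C$, depending only on $J$, $M$ and $\varphi$, such that for all laws $\alpha,\beta$ and all $L>0$,*

$$D_J(\alpha,\beta)\le\bar K(\alpha\otimes\gamma_L,\beta\otimes\gamma_L)\le D_J(\alpha,\beta)+C/L .$$

*Proof.* Under every coupling, $u'-u$ has mean zero. Integrating each term in the maximum gives the lower bound.

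For the upper bound, let $Z\sim\alpha$, $W\sim\beta$ and $U\sim\gamma_L$ be independent, and put $d=D_J(\alpha,\beta)\in[0,M]$. We first find a vector $\Delta=\Delta(Z,W)$ with

$$\mathbb E\Delta=0,\qquad|\Delta|\le R:=2M\sqrt J,\qquad c(Z,W,\Delta)\le d.\tag{7}$$

In the one-sided case, take $\Delta_j=\mathbb Er_j(Z,W)-r_j(Z,W)$. In the two-sided case, put

$$\Delta_j^-=r_j(W,Z)-d,\qquad\Delta_j^+=d-r_j(Z,W).$$

Then $\mathbb E\Delta_j^-\le0\le\mathbb E\Delta_j^+$, and

$$\Delta_j^+-\Delta_j^-=2d-(f_j+g_j)(Z)-(f_j+g_j)(W)\ge0.$$

Some convex combination $\Delta_j$ of $\Delta_j^-$ and $\Delta_j^+$, with nonrandom weights, has mean zero. It lies between the two, which gives (7).

Set $S=U+\Delta$ and $\kappa=\int|\nabla\varphi|$. We modify $(W,S)$ in two steps so that its law becomes $\beta\otimes\gamma_L$.

First, translating $\gamma_L$ by $v$ changes it by at most $\kappa|v|/(2L)$ in total variation. Hence $\mathrm{TV}(\mathcal L(W,S),\beta\otimes\gamma_L)\le\kappa R/(2L)$, where $\mathcal L$ denotes the law. The same bound holds for the second marginals, so

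$$\mathrm{TV}\big(\mathcal L(W,S),\beta\otimes\mathcal L(S)\big)\le\kappa R/L.$$

A maximal coupling conditional on $S$ yields $W^*\sim\beta$, independent of $S$, with $\mathbb P(W^*\ne W)\le\kappa R/L$.

Second, if $\psi$ is 1-Lipschitz, the Hessian of $v\mapsto\mathbb E\psi(U+v)$ has operator norm at most $\kappa/L$. Since $\Delta$ is centered and independent of $U$, Taylor's formula gives

$$|\mathbb E\psi(S)-\mathbb E\psi(U)|\le\kappa R^2/(2L).$$

By duality, we can generate $U^*\sim\gamma_L$ from $S$ and fresh randomness so that $\mathbb E|U^*-S|\le\kappa R^2/(2L)$. Then $W^*$ and $U^*$ are independent.

Thus $(Z,U)$ and $(W^*,U^*)$ have the required laws, and

$$\mathbb E\,c(Z,W^*,U^*-U)\le d+2M\,\mathbb P(W^*\ne W)+\mathbb E|U^*-S|\le d+C/L.\qquad\square$$

The next lemma is a continuous form of approximate purification. It extracts the noise used in Lemma 13 from the response itself.

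**Lemma 14.** *Let $\mu$ be a random, almost surely atomless law on $\mathsf Y$, and let $\gamma$ be a law on a compact cube $\mathsf U$. There are nonrandom continuous maps $n^\ell:\mathsf Y\to\mathsf U$ such that, almost surely, $(\mathrm{id},n^\ell)_\#\mu\to\mu\otimes\gamma$ weakly.*

*Proof.* Choose a convergence-determining sequence $\phi_i\in C_b(\mathsf Y\times\mathsf U)$ with $|\phi_i|\le1$. For a Borel map $n$, put

$$e(n,\mu)=\sum_{i\ge1}2^{-i}\Big|\int\phi_i(y,n(y))\,\mu(dy)-(\mu\otimes\gamma)(\phi_i)\Big|.$$

Partition $\mathsf Y$ into countably many Borel cells of diameter at most $\delta$. Give each cell $E$ an independent label with law $\gamma$, and let $n$ equal that label on $E$. For fixed $\mu$, each expression inside the absolute values is centered and has variance at most

$$s(\mu):=\sum_E\mu(E)^2\le(\mu\otimes\mu)\{\mathsf d_0\le\delta\}.\tag{8}$$

As $\delta\downarrow0$, the right side decreases to $\sum_y\mu(\{y\})^2=0$. By bounded convergence and Fubini's theorem, some partition and some realization of the labels give $\mathbb Ee(n,\mu)\le2^{-\ell}$.

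By the theorems of Lusin and Tietze, there is a continuous $n^\ell:\mathsf Y\to\mathsf U$ that agrees with $n$ outside a set of mass at most $2^{-\ell}$ under the mean measure $\mathbb E\mu$. Hence $\mathbb Ee(n^\ell,\mu)\le3\cdot2^{-\ell}$. These bounds are summable, so $e(n^\ell,\mu)\to0$ almost surely. $\square$

*Proof of Theorem 2.* By the Fenchel–Moreau theorem, $D$ is the supremum of its minorants $\alpha(f)+\beta(g)$ with $f,g\in C_b(\mathsf Y)$. Since $\mathscr P(\mathsf Y)^2$ is second countable, a sequence $(f_j,g_j)$ suffices. Evaluation at $(\delta_y,\delta_y)$ shows that $f_j+g_j\le0$.

Use the one-sided case in general, and the two-sided case when $D$ is symmetric. For an integral probability metric, use the two-sided case with $g_j\in\mathcal G$ and $f_j=-g_j$. In every case $D_J\uparrow D$.

Fix $J$ and $L$. Apply Lemma 14 with $\gamma=\gamma_L$ to the random law that equals $\alpha$ or $\beta$ according to an independent fair coin. The costs

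$$k^\ell(z,y)=c\big(z,y,n^\ell(y)-n^\ell(z)\big)$$

are continuous, nonnegative, bounded uniformly in $\ell$, and zero on the diagonal. By weak continuity, almost surely,

$$K_{k^\ell}(\alpha,\beta)=\bar K\big((\mathrm{id},n^\ell)_\#\alpha,(\mathrm{id},n^\ell)_\#\beta\big)\longrightarrow\bar K(\alpha\otimes\gamma_L,\beta\otimes\gamma_L).$$

Lemma 13 and bounded convergence now give

$$\limsup_\ell\mathbb E|K_{k^\ell}(\alpha,\beta)-D_J(\alpha,\beta)|\le C/L.\tag{9}$$

We next replace $k=k^\ell$ by a cost in the required class, with uniform error at most $\epsilon$. In general, $k+\epsilon\mathsf d_0$ is admissible. For an integral probability metric,

$$k(z,y)=\max_j\big|(g_j+n_j^\ell)(y)-(g_j+n_j^\ell)(z)\big|,$$

so $k+\epsilon\mathsf d_0$ is a metric.

For symmetric $D$, the cost $k$ is symmetric. It is 1-Lipschitz in each variable for the continuous metric

$$\varrho(z,y)=\mathsf d_0(z,y)+\sum_j\big(|f_j(z)-f_j(y)|+|g_j(z)-g_j(y)|+|n_j^\ell(z)-n_j^\ell(y)|\big).$$

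In particular, $k\le\varrho$. Take $p\ge1$ so large that $q=(k\vee\epsilon)^{1/p}$ satisfies $\sup q\le2\inf q$. Then take $\Lambda$ so large that $q$ is $\Lambda$-Lipschitz for $\varrho$ in each variable and $\Lambda\epsilon\ge\sup q$.

The function $\mathsf d=\min\{q,\Lambda\varrho\}$ is a bounded continuous metric. Its triangle inequality follows from that of $\varrho$, symmetry, and

$$q(x,z)\le q(x,y)+q(y,z),\qquad q(x,z)\le q(x,y)+\Lambda\varrho(y,z).$$

Where $\varrho\ge\epsilon$, we have $\mathsf d^p=k\vee\epsilon$. Elsewhere, both $k$ and $\mathsf d^p$ lie in $[0,\epsilon]$. Thus $\|\mathsf d^p-k\|_\infty\le\epsilon$.

By (9), for each $J$ we can therefore choose $k_J$ in the required class with $\mathbb E|K_{k_J}(\alpha,\beta)-D_J(\alpha,\beta)|\le2^{-J}$. Summability and $D_J\uparrow D$ give both modes of convergence. $\square$

*Proof of Corollary 4.* Let $\mathcal G$ consist of the $g\in C_b(\mathsf Y)$ with $\mu(g)\le F(\mu)$ for all $\mu$. Then $0\in\mathcal G$, and $\nu(g)\le0$ on $\mathcal G$. Hence

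$$D(\alpha,\beta)=\sup_{g\in\mathcal G}[\beta(g)-\alpha(g)+\nu(g)]$$

is a convex divergence, and $D(\nu,\cdot)=F$ by the Fenchel–Moreau theorem. Apply Theorem 2 to $(\nu,\nu_{X_I})$, where $I$ is an independent uniform index. $\square$

*Proof of Theorem 5.* Consider the system

$$Q_{X'}=AQ_X+BP_X+\rho,\qquad P_{X'}=AP_X+BQ_X+\rho,\tag{10}$$

where $A,B$ are nonnegative kernels of combined mass at most one. Condition (4) says that (10) holds for a finite signed measure $\rho$. Condition (6) adds $\rho\ge0$. A garbling gives a solution with $B=0$ and $\rho=0$.

*Step 1: sufficiency.* By truncation, we may assume that $k$ is bounded. Measurable selection gives a law $\pi(dx,dz,dy)$ with $(x,z)$-marginal $Q_X$, $(x,y)$-marginal $P_X$, and $\int k\,d\pi=\xi^k(Y,X)$. Let $\pi^\top$ be obtained by exchanging $z$ and $y$.

If $\rho\ge0$, let $\hat\rho$ be its image under $(x',y)\mapsto(x',y,y)$. By (10), the measure $A\pi+B\pi^\top+\hat\rho$ has the corresponding marginals $Q_{X'}$ and $P_{X'}$. Its cost is at most $\int k\,d\pi$ if $B=0$ or if $k$ is symmetric. Disintegration in $x'$ proves sufficiency in parts 1 and 2.

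For signed $\rho=\rho^+-\rho^-$, use $\rho^+$ in the same construction. It transports $Q_{X'}+\rho^-$ to $P_{X'}+\rho^-$ while keeping $x'$ fixed. For a metric cost, the common summand $\rho^-$ can be cancelled on each fibre. This proves sufficiency in part 3.

*Step 2: from costs to divergences.* Suppose that (5) holds for all bounded admissible, Wasserstein or metric costs, respectively. We claim that

$$\mathbb E D(\nu,\nu_X)\ge\mathbb E D(\nu,\nu_{X'})\tag{11}$$

for every bounded $D$ that is, respectively, a convex divergence, a symmetric convex divergence or an integral probability metric.

Choose finite-valued functions $X'_r$ of $X'$ whose $\sigma$-algebras increase and generate $\sigma(X')$. Each $\nu_{X'_r}$ is absolutely continuous with respect to $\nu$, hence atomless. By (5) and Step 1, $\xi^k(Y,X)\ge\xi^k(Y,X'_r)$. Apply Theorem 2 to a fair mixture of the pairs $(\nu,\nu_X)$ and $(\nu,\nu_{X'_r})$. This gives (11) with $X'_r$ in place of $X'$.

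By martingale convergence, $\nu_{X'_r}\to\nu_{X'}$ weakly, almost surely. Lower semicontinuity and Fatou's lemma yield (11).

*Step 3: separation.* We adapt the classical argument for comparing experiments. Every standard Borel space is Borel isomorphic to a compact metric space, so we may take $\mathsf X'$ compact.

Let $\mathcal S$ be the set of laws of triples $(\mu,t,\sigma)$ in $\mathscr P(\mathsf Y)\times\mathsf X'\times\{-1,0,1\}$ for which $\mu$ is distributed as $\nu_X$. For part 1, exclude the value $\sigma=-1$. The set $\mathcal S$ is convex, closed and tight, hence weakly compact. Each element defines kernels

$$A(x,\cdot)=\mathbb P(t\in\cdot,\ \sigma=1\mid\mu=\nu_x),\qquad B(x,\cdot)=\mathbb P(t\in\cdot,\ \sigma=-1\mid\mu=\nu_x),$$

and thus a pair $(AQ_X+BP_X,\;AP_X+BQ_X)$. For $f,g\in C_b(\mathsf X'\times\mathsf Y)$, write $f_t=f(t,\cdot)$ and $g_t=g(t,\cdot)$. Integrating $(f,g)$ against this pair gives

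$$\mathbb E\Big[\mathbf 1_{\{\sigma=1\}}\big(\nu(f_t)+\mu(g_t)\big)+\mathbf 1_{\{\sigma=-1\}}\big(\mu(f_t)+\nu(g_t)\big)\Big].\tag{12}$$

The integrand is bounded and continuous, so these pairs form a weakly compact convex set. Add to this set the closed cone of pairs $(\rho,\rho)$, with $\rho\ge0$ in parts 1 and 2 and with $\rho$ signed in part 3. The sum $\mathcal C$ is closed and convex.

Suppose that $(Q_{X'},P_{X'})\notin\mathcal C$. By the Hahn–Banach theorem, some $(f,g)$ has a strictly larger integral against this pair than its supremum over $\mathcal C$. That supremum is finite, which forces $f+g\le0$, and $f+g=0$ in part 3. Define

$$D(\alpha,\beta)=\sup_{t\in\mathsf X'}\max\big\{0,\ \alpha(f_t)+\beta(g_t),\ \beta(f_t)+\alpha(g_t)\big\},$$

omitting the last term in part 1. This is a bounded divergence of the class required in Step 2.

The supremum of (12) over $\mathcal S$ equals $\mathbb ED(\nu,\nu_X)$. Indeed, a nearly maximizing $(t,\sigma)$ can be chosen measurably in $\mu$, with $t$ in a countable dense subset of $\mathsf X'$. Consequently,

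$$\mathbb ED(\nu,\nu_X)<\mathbb E\big[\nu(f_{X'})+\nu_{X'}(g_{X'})\big]\le\mathbb ED(\nu,\nu_{X'}),$$

contradicting (11). Thus (10) holds, which completes parts 2 and 3.

*Step 4: completing the kernel in part 1.* Here $B=0$, so $\rho=Q_{X'}-AQ_X=\tau\otimes\nu$ for a nonnegative measure $\tau$. Put $a(x)=1-A(x,\mathsf X')$. The mass of $\tau$ is $b=\mathbb Ea(X)$. Taking $\mathsf Y$-marginals in the second equation of (10) gives $\mathbb E[a(X)\nu_X]=b\nu$.

If $b=0$, then $A$ is almost surely Markov and $P_{X'}=AP_X$. Otherwise, $\tilde A(x,\cdot)=A(x,\cdot)+a(x)\tau/b$ is Markov, and $\tilde AP_X=AP_X+\tau\otimes\nu=P_{X'}$. $\square$

*Proof of Corollary 7.* We have $\xi^k(Y,X_w)=\sum_iw_i\xi^k(Y,X_i)$, so monotonicity gives necessity.

Let $\mathcal V$ be the closure of the set of index vectors. Nonnegative combinations of the functionals $K_k$, with $k$ bounded and admissible, are bounded convex divergences. By Theorem 2, $\mathcal V$ is therefore a closed convex cone.

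If $v\notin\mathcal V$, there is $z\in\mathbb R^m$ with $\|z\|_1\le1$, $z\cdot v<0$, and $z\cdot v'\ge0$ for all $v'\in\mathcal V$. Let $w$ and $w'$ be the positive and negative parts of $z$. The response is atomless given $X_w$, so Theorem 5 shows that $X_{w'}$ is a garbling of $X_w$. Since $w\cdot v<w'\cdot v$, the stated condition fails. $\square$

*Proof of Theorem 10.* Garblings pass from $Y$ to $T(Y)$, so 2 implies 1.

Assume 1. For Borel sets $E\subset E'$, let $T=2-\mathbf 1_E-\mathbf 1_{E'}$. The quantile formula gives

$$\begin{aligned}W_2^2(T_\#\nu,T_\#\mu)={}&|\mu(E)-\nu(E)|+|\mu(E')-\nu(E')|\\&+2[\mu(E)-\nu(E')]_++2[\nu(E)-\mu(E')]_+ .\end{aligned}$$

The first two terms are the costs associated with the maps $\mathbf 1_E$ and $\mathbf 1_{E'}$. Hence the sum of the last two has the same expectation for $\mu=\nu_X$ and for $\mu=\nu_{X'}$.

Let $a\le b$ be continuous functions with values in $[0,1]$. Apply Lemma 14, with $\gamma$ uniform on $[0,1]$, to a random choice among $\nu$, $\nu_X$ and $\nu_{X'}$. Take $E=\{n^\ell\le a\}$ and $E'=\{n^\ell\le b\}$. The graphs of $a$ and $b$ are null for every $\mu\otimes\gamma$. So $\mu(E)\to\mu(a)$ and $\mu(E')\to\mu(b)$ almost surely for each of the three laws.

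For $a\in C_b(\mathsf Y)$ and $c\ge0$, define

$$R(a,c)=\mathbb E[\nu_X(a)-\nu(a)-c]_+-\mathbb E[\nu_{X'}(a)-\nu(a)-c]_+ .$$

Bounded convergence yields

$$R(a,c)+R(-b,c)=0\qquad\text{whenever }a\le b\text{ and }c=\nu(b-a).\tag{13}$$

A common increasing affine rescaling extends (13) to all $a\le b$ in $C_b(\mathsf Y)$.

Fix $c>0$. Suppose that $\nu(a)=\nu(a')=0$ and $\|a-a'\|_\infty\le c$. Then $b=a+c$ dominates both functions, and (13) gives $R(a,c)=R(a',c)$. Moving from $a$ to $0$ in finitely many such steps, we get $R(a,c)=R(0,c)=0$. Since $R$ is unchanged when a constant is added to $a$, it vanishes for all $a$ and all $c>0$.

The numbers $\mathbb E[\pm Z-c]_+$, $c>0$, determine the law of a bounded real variable $Z$. Thus $\nu_X(a)$ and $\nu_{X'}(a)$ have the same law for every $a\in C_b(\mathsf Y)$. By the Cramér–Wold theorem, $\nu_X$ and $\nu_{X'}$ have the same law. All OT indices of the two inputs then agree, and Theorem 5 gives both garblings. $\square$

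*Proof of Proposition 12.* Let action 1 be optimal under $\nu$. Put $u_j=g_j-g_1$ and $F(\mu)=\max_j\mu(u_j)\ge0$, so that $V(X)=\mathbb EF(\nu_X)$. Define

$$a_j=\frac{3j-2+u_j}{3J},\qquad b_j=a_j-\frac{\nu(u_j)}{3J}.$$

Since $|u_j|\le1$ and $\nu(u_j)\le0$, we have $0\le a_1\le b_1\le\dots\le a_J\le b_J\le1$.

Let $n$ be the random labelling from the proof of Lemma 14, with labels uniform on $[0,1]$. Set $E_j=\{n\le a_j\}$, $G_j=\{n\le b_j\}$, and

$$k(z,y)=\max_j\,[\mathbf 1_{E_j}(y)-\mathbf 1_{G_j}(z)]_+ .$$

For each realization of the labels,

$$K_k(\nu,\mu)=\theta:=\max_j\,[\mu(E_j)-\nu(G_j)]_+ .\tag{14}$$

This is a classical coupling bound (see Rüschendorf 1982). The lower bound follows by integration. For the upper bound, let $t$ be uniform on $[0,1]$ and put $t'=t+\theta \bmod 1$. Since the sets are nested, we can generate $z\sim\nu$ and $y\sim\mu$ so that, almost surely,

$$z\in G_j\iff t\le\nu(G_j),\qquad y\in E_j\iff t'\le\mu(E_j).$$

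If $t+\theta<1$, then $y\in E_j$ implies $z\in G_j$, and the cost is zero. This proves (14).

Inequality (5) extends to this discontinuous cost. Approximate $\mathbf 1_{E_j}\le\mathbf 1_{G_j}$ in $L^1(\nu)$ by bounded continuous functions $\phi_j\le\psi_j$. The cost $\max_j[\phi_j(y)-\psi_j(z)]_++\epsilon\mathsf d_0(z,y)$ is admissible. For any input, its index differs from that of $k$ by at most $\epsilon$ plus the sum of the $L^1(\nu)$ errors.

Write $\mathbb E_n$ for expectation over the labels. The variable $\mu(E_j)-\nu(G_j)$ has mean $\mu(u_j)/(3J)$. Its two terms have variances at most $s(\mu)/4$ and $s(\nu)/4$, with $s$ as in (8). Use Jensen's inequality from below. From above, bound the maximal deviation by the Euclidean norm of the deviations. We obtain

$$F(\mu)\le3J\,\mathbb E_nK_k(\nu,\mu)\le F(\mu)+\tfrac32J^{3/2}\big(\sqrt{s(\mu)}+\sqrt{s(\nu)}\big).$$

Both $\mathbb E\sqrt{s(\nu_X)}$ and $\sqrt{s(\nu)}$ are at most $\sqrt{\mathbb Es(\nu_X)}$. Averaging (5) over the labels therefore gives

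$$V(X')\le V(X)+3J^{3/2}\sqrt{\mathbb Es(\nu_X)}.$$

Let the diameter of the cells tend to zero and apply (8). $\square$

## B. Counterexample with Three Conditional Atoms

*Proof of Proposition 11.* Write $Y=U+S$, with $U$ uniform on $[0,1)$ and $S$ uniform on $\{0,1,2\}$. Let $R$ and $R'$ be fair binary variables, with $(S,R,R')$ independent of $U$, such that the conditional laws of $S$ are

$$\big(\tfrac12,\tfrac12,0\big),\ \big(\tfrac16,\tfrac16,\tfrac23\big)\ \text{ given }R,\qquad
\big(\tfrac12,\tfrac16,\tfrac13\big),\ \big(\tfrac16,\tfrac12,\tfrac13\big)\ \text{ given }R'.$$

Put $X=(U,R)$ and $X'=(U,R')$. Given any garbling of $X$, the events $S=0$ and $S=1$ remain equally likely. Hence $X'$ is not a garbling of $X$.

Dominance follows from an exchange inequality of the kind studied by Shapley (1962). Fix an admissible cost $k$ and $u\in[0,1)$, and set

$$F_u(a,b)=K_k\big(\nu,\ a\delta_u+b\delta_{u+1}+(1-a-b)\delta_{u+2}\big).$$

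By duality, $F_u(a,b)=\sup_{g\in\mathbb R^2}[ag_1+bg_2+\nu(m_g)]$, where

$$m_g(z)=\min\{k(z,u)-g_1,\ k(z,u+1)-g_2,\ k(z,u+2)\}.$$

For $g,g'\in\mathbb R^2$, we have $m_{g\vee g'}=\min(m_g,m_{g'})$ and $m_{g\wedge g'}\ge\max(m_g,m_{g'})$. Therefore

$$m_{g\vee g'}+m_{g\wedge g'}\ge m_g+m_{g'}.$$

Also, $\frac12\max(s,t)+\frac16\min(s,t)\ge\frac12s+\frac16t$ for all real $s,t$.

Given dual vectors $g$ for $F_u(\frac12,\frac16)$ and $g'$ for $F_u(\frac16,\frac12)$, use $g\vee g'$ for $F_u(\frac12,\frac12)$ and $g\wedge g'$ for $F_u(\frac16,\frac16)$. The two preceding inequalities show that the total dual value does not decrease. Taking suprema,

$$F_u\big(\tfrac12,\tfrac12\big)+F_u\big(\tfrac16,\tfrac16\big)\ge F_u\big(\tfrac12,\tfrac16\big)+F_u\big(\tfrac16,\tfrac12\big).$$

Dividing by two and integrating in $u$ gives $\xi^k(Y,X)\ge\xi^k(Y,X')$. $\square$
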